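# Rate–Distortion Limit of Post-Training Quantization under an Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of bits needed to quantize a linear layer with $d$ inputs when the input covariance $\Sigma$ is seen only through $n$ calibration samples. We show that the limit is given by reverse waterfilling on the population variances of the sample principal components. For Gaussian inputs, no code beats this limit, even if it knows the spectrum of $\Sigma$. A code that knows nothing about $\Sigma$ comes within $O(1/m)$ bit per weight of it with $m$ additional samples, uniformly in $\Sigma$, $n$, $d$ and the rate. For $n<d$, we give a closed form for the high-rate limit, which is accurate to about one bit for every spectrum and becomes exact as $d/n\to\infty$. For $n\ge d+2$, we find the worst-case price of calibration, which is asymptotically at most $0.73$ bit. In contrast, optimally tuned damping of the sample covariance can lose arbitrarily many bits.

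## 1 Introduction

Post-training quantization methods such as GPTQ (Frantar et al., 2023) push rounding errors into directions where the inputs of a layer have little variance. When the input covariance $\Sigma$ is known, the best trade-off between bits and output error is given by reverse waterfilling. Lifar et al. (2026) showed that a variant of GPTQ, called WaterSIC, comes within $0.255$ bit per weight of this limit at high rate, for every $\Sigma$. In practice, however, $\Sigma$ is estimated from a calibration set, and the estimate is damped by adding a multiple of the identity.

We study what becomes of the limit when only $n$ calibration samples are available. Chee et al. (2025) asked how many samples a quantizer needs in order to generalize. The answers we know of are upper bounds for particular rounding algorithms. They leave open what the best code can achieve, and whether damping achieves it.

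We make no assumption on the spectrum of $\Sigma$ or on the ratio $n/d$. Calibration saves many bits only when $\Sigma$ is badly conditioned, so results that require a bounded condition number miss the case of most interest.

A symmetry argument reduces the problem to the population variances along the sample eigenvectors. The main work is to evaluate these variances without spectral gaps. We treat the span of the data with a leave-one-out inequality for truncated pseudo-inverses, and its orthogonal complement with Gram determinants. The inequality also proves a conjecture of Krishnamoorthy and Gupta (1989) on minimax estimation of a precision matrix.

Sections 1.1 and 1.2 describe the model, and Sections 1.3 and 1.4 cover earlier work and notation. The theorems are stated in Section 2, discussed in Section 3 and proved in Section 4. Auxiliary facts are collected in Appendix A.

### 1.1 Set up and assumptions

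Following Lifar et al. (2026), we model a row of the weight matrix as $w\sim N(0,I_d)$. The calibration inputs $x_1,\dots,x_n$ are i.i.d. with law $\mu$, independent of $w$, and $\Sigma=\mathbb E[x_1x_1^T]$ is positive definite. They form the rows of the $n\times d$ matrix $X$, and we let $S=X^TX$.

A *code* assigns to each $X$ a randomized map from $w$ to a reconstruction $q\in\mathbb R^d$. Its rate and its distortion on a new input are
$$R=\frac1d I(w;q\mid X),\qquad D=\frac1d\,\mathbb E\big[(q-w)^T\Sigma(q-w)\big].$$
The mutual information bounds from below the description length of any compression scheme, even one that codes many rows jointly and shows $X$ to the decoder. By Shannon's theorem, such schemes approach it as the number of rows grows. The achievable pairs $(D,R)$ form a convex set, so we describe the trade-off through the cost
$$J_t=R+\frac{D}{2t},\qquad t>0.$$
Small $t$ corresponds to high rate. A code is *Hessian-based* if it depends on $X$ only through $S$, as GPTQ and WaterSIC do.

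**Assumption 1** (Distribution of the inputs, weak). There is $\beta\ge1$ such that, for every $v\neq0$, the variable $Y=v^Tx_1/(v^T\Sigma v)^{1/2}$ satisfies $\mathbb EY^4\le\beta$ and $\mathbb P(|Y|\le u)\le\beta u$ for all $u>0$.

**Assumption 2** (Distribution of the inputs, strong). $\mu=N(0,\Sigma)$.

### 1.2 Waterfilling and the price of calibration

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Set $f(u)=u/2$ for $u\le1$ and $f(u)=(1+\log u)/2$ for $u\ge1$. When $\Sigma$ is known, the least cost is the reverse waterfilling value $L_\infty(t)=d^{-1}\sum_jf(\lambda_j/t)$ (Cover and Thomas, 2006, Chapter 10).

Write $S=\sum_jl_j\hat u_j\hat u_j^T$ with $l_1\ge\dots\ge l_d$, and let $\hat P_j$ project onto the whole eigenspace of $l_j$. We define
$$s_j=\frac{\operatorname{Tr}(\hat P_j\Sigma)}{\operatorname{Tr}\hat P_j},\qquad L_n(t)=\frac1d\sum_{j=1}^d\mathbb Ef(s_j/t).$$
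Under Assumption 2, the nonzero $l_j$ are almost surely simple. Then $s_j=\hat u_j^T\Sigma\hat u_j$ for $j\le\min(n,d)$, and the remaining $s_j$ equal the average variance in the null space of $X$.

Since $s_j\ge\lambda_d$, for all $t\le\lambda_d$ the difference $L_n(t)-L_\infty(t)$ equals
$$\rho_n=\frac1{2d}\Big(\sum_{j=1}^d\mathbb E\log s_j-\log\det\Sigma\Big).$$
We call $\rho_n$ the *price of calibration*. It is nonnegative by Hadamard's inequality.

### 1.3 Related work

The closest work is Lifar et al. (2026), whose analysis assumes that the encoder knows $\Sigma$. Chee et al. (2025) bound the population error of a partial rounding algorithm under polynomial eigenvalue decay. Zhang et al. (2025) bound the calibration error of GPTQ, and George and Saab (2026) bound its population error and study the role of damping. The lower bounds in arXiv:2612.31837 concern the error on a given calibration matrix. To our knowledge, no converse for general codes that accounts for a finite $n$ was available.

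The $s_j$ are the oracle eigenvalues of nonlinear shrinkage. Ledoit and Péché (2011) and Ledoit and Wolf (2018) analyze them when $d/n$ converges and the spectrum stays in a compact subset of $(0,\infty)$. Estimating them on held-out samples is due to Abadir et al. (2014) and Lam (2016). We use their estimator, with an elementary finite-sample bound that is uniform in $\Sigma$.

The parameter $\kappa_n$ of Section 2.2 appears in Dereziński et al. (2020), who use it to approximate the null-space projection under a stable rank condition. For $k=d$, the inequality behind Lemma 6 is the Sherman–Morrison identity, which Mourtada (2022) combines with exchangeability to study least squares.

### 1.4 Notations

Logarithms are natural, and rates are in nats unless bits are mentioned. We write $\nu=n/d$, $h(\nu)=-\nu\log\nu-(1-\nu)\log(1-\nu)$ and $\psi_r=\mathbb E\log\chi^2_r$. We will use the standard bounds $\log r-2/r\le\psi_r\le\log r$. The $r$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_d$ is $e_r$. The constant $g_0=\frac12\log(2\pi e/12)$ is about $0.255$ bit. For $H\succ0$, let
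$$\mathcal K(H)=\frac1{2d}\big(\log\det(H\Sigma^{-1})+\operatorname{Tr}(\Sigma H^{-1})-d\big)=\frac1d\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,H)\big).$$

## 2 Main results

### 2.1 The limit and a code that attains it

Given $m$ additional samples $x_1',\dots,x_m'$, define
$$\hat s_j=\frac{1}{m\operatorname{Tr}\hat P_j}\sum_{i=1}^m\|\hat P_jx_i'\|^2,\qquad\hat H=\sum_{j=1}^d\hat s_j\hat u_j\hat u_j^T.$$
For an orthogonal matrix $U$, let $\mu_U$ be the law of $Ux_1$.

**Theorem 1.** *Let Assumption 1 hold and let $m\ge5$. There is $\varepsilon_m\le C_\beta/m$, with $C_\beta$ depending only on $\beta$, such that the following hold for all $n$, $d$, $\Sigma$ and $t$. Under Assumption 2, one can take $\varepsilon_m=1/(m-2)$.*

1. *Every Hessian-based code with $n$ samples satisfies $\sup_UJ_t(\mu_U)\ge L_n(t)$. Under Assumption 2, every code with $n$ samples does.*
2. *A code that depends only on $\hat H$ and $t$ has $J_t\le L_n(t)+\varepsilon_m$.*
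3. *Dithered WaterSIC, run with $\hat H$ in place of $\Sigma$, has*
$$J_t\le L_n(t)+g_0+\varepsilon_m+(1+2\varepsilon_m)\frac{t}{2\lambda_d}.$$

**Remark.** The codes in the first item may be designed with full knowledge of $\mu$ up to a rotation. Since $L_n$ is the same for all $\mu_U$, the first two items show that this knowledge is worth at most $m$ samples and $\varepsilon_m$ nats. For Gaussian inputs, 150 held-out samples bring the gap below $0.01$ bit in any dimension.

**Remark.** Taking $t=D\le\lambda_d$ shows that guaranteeing distortion $D$ requires a worst-case rate of at least
$$\frac12\log\frac{(\det\Sigma)^{1/d}}{D}+\rho_n.$$
The first term is the rate needed when $\Sigma$ is known.

### 2.2 The price of calibration with fewer samples than dimensions

For $0<r<d$, let $\kappa_r>0$ solve $\sum_j\lambda_j/(\lambda_j+\kappa_r)=r$, and let $\kappa_r=0$ for $r\ge d$. Define
$$\Phi(\kappa)=\frac1{2d}\sum_{j=1}^d\log\Big(\frac nd\Big(1+\frac{\kappa}{\lambda_j}\Big)\Big).$$

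**Theorem 2.** *Under Assumption 2, for every $\Sigma$ and all integers $1\le m<n<d$,*
$$\Phi(\kappa_{n+m})-\frac{3\log n+7}{m}\;\le\;\rho_n\;\le\;\Phi(\kappa_{n-m})+\frac{h(\nu)+\nu}{2}+\frac{3\log n+7}{m}.$$

**Remark.** The term $(h(\nu)+\nu)/2$ is at most $\frac12\log(1+e)$, which is less than $0.95$ bit, and it vanishes as $n/d\to0$. Take $m=\lfloor\sqrt n\rfloor$. Up to this term and a lower-order shift in $n$, the high-rate limit reads
$$D=\frac nd\,\det(\Sigma+\kappa_nI)^{1/d}\,e^{-2R}.$$

### 2.3 The price of calibration with more samples than dimensions

By Lemma 5 below, running WaterSIC with an estimate $H$ in place of $\Sigma$ costs $\mathbb E\mathcal K(H)$ extra nats per weight at high rate. Let
$$\delta_j=\frac{(n-j)(n-j-1)}{n-1},\qquad M_{n,d}=\frac1{2d}\sum_{j=1}^d(\psi_{n-j+1}-\log\delta_j),\qquad H^*=\sum_{j=1}^d\frac{l_j}{\delta_j}\hat u_j\hat u_j^T.$$

**Theorem 3.** *Let Assumption 2 hold, with $d\ge2$ and $n\ge d+2$.*

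1. *For every $\Sigma$, $\rho_n\le\mathbb E\mathcal K(H^*)\le M_{n,d}$. In particular, $H^*$ is minimax for the loss $\mathcal K$.*
2. *For every $m\ge5$, $\sup_\Sigma\rho_n\ge M_{n+m,d}-1/(m-2)$.*
3. *Damping, even when tuned with knowledge of both $\Sigma$ and $X$, satisfies*
$$\sup_\Sigma\mathbb E\inf_{a>0,\,b\ge0}\mathcal K(aS+bI)\ge\frac1{2d}\sum_{j=1}^{d-1}(\psi_{n-j+1}-\psi_{n-d+2}).$$

*Consequently, if $d\to\infty$ and $n/d\to\nu\in[1,\infty)$, then*
$$\sup_\Sigma\rho_n\to\frac12\Big(1-(\nu-1)\log\frac{\nu}{\nu-1}\Big),$$
*while the lower bound for damping tends to $\frac12\big(\nu\log\frac\nu{\nu-1}-1\big)$. At $\nu=1$, these limits are $\frac12$ and $\infty$.*

**Remark.** The minimax value $M_{n,d}$ is classical, and it is attained by an estimator built on the Cholesky factor of $S$. Krishnamoorthy and Gupta (1989) conjectured that the rotation-equivariant estimator $(H^*)^{-1}$ of $\Sigma^{-1}$ is also minimax. The proofs we know of cover $d=2$ (Perron, 1997) and $d=3$ (Sheena, 2003). The first item covers every $d$.

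## 3 Discussion

### 3.1 General discussion

Theorem 2 converts calibration samples into bits. We give two examples, in which $n\to\infty$, $d/n\to\infty$ and $m=\lfloor\sqrt n\rfloor$.

**Example 1** (Spikes). Let $\lambda_{k+1}=\dots=\lambda_d=1$, with $k\le\theta n$ for a fixed $\theta<1$. The equation for $\kappa_{n-m}$ gives $1+\kappa_{n-m}\le d/(n-m-k)$. Hence $\rho_n\le-\frac12\log(1-\theta)+o(1)$, however large the spikes are. If $k=o(n)$, calibration is asymptotically free.

**Example 2** (Power laws). Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$. Comparing sums with integrals gives $\kappa_{n\pm m}\sim(c_\alpha/n)^\alpha$, where $c_\alpha=\pi/(\alpha\sin(\pi/\alpha))$. It also gives $\sum_j\log(1+\lambda_j/\kappa_{n\pm m})=O(n)$. Therefore
$$\rho_n=\frac{\alpha-1}{2}\log\frac dn+\frac\alpha2\log\frac{c_\alpha}{e}+o(1).$$
Each doubling of the calibration set saves $(\alpha-1)/2$ bits per weight.

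By Theorem 3, once $n$ passes $d$, all further samples together save at most $0.73$ bit asymptotically, whatever the spectrum.

### 3.2 What if no sample is held out?

The additional samples in Theorem 1 cannot be removed altogether.

**Proposition 4.** *Under Assumption 2, fix $1\le n<d$. Every family of codes with $n$ samples, indexed by $t$, has $\sup_{\Sigma,t}(J_t-L_n(t))=\infty$.*

*Proof.* Suppose the supremum is finite, and let $t\to0$. Put $u=\mathbb E[\|q-w\|^2\mid X]/(dt)$. Given $X$, the rate is at least $\frac12\log(1/(tu))$. For $\Sigma=I$ we get $J_t-L_n(t)\ge\frac12\mathbb E[u-\log u-1]$. Thus $\mathbb Eu=O(1)$ and $\mathbb P(u>\log(1/t))\to0$.

Now let $\Sigma=U(I_n\oplus tI_{d-n})U^T$, with $U$ Haar distributed. In both models, $X$ given $XX^T$ has the same rotation-invariant law. Let $Z=(Z_1,Z_2)$ be an $n\times d$ standard Gaussian matrix with $Z_1$ square. In the second model, $XX^T=Z_1Z_1^T+tZ_2Z_2^T$ converges in total variation to $Z_1Z_1^T$, whose law is absolutely continuous with respect to that of $ZZ^T$. So $\mathbb P(u>\log(1/t))\to0$ here too, and the rate averaged over $U$ is at least $(\frac12-o(1))\log(1/t)$.

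On the other hand, in the eigenbasis of $\Sigma$, the rows of $(I_n,\sqrt tZ_1^{-1}Z_2)$ lie in the row space of $X$. Hence $s_j\le t(d+\|Z_1^{-1}Z_2\|_F^2)$ for $j>n$. As all $s_j\le1$, we get $L_n(t)\le\frac n{2d}\log(1/t)+O(1)$, a contradiction. ∎

### 3.3 Comparison with Lifar et al. (2026)

Their guarantee of $0.255$ bit corresponds to $n=\infty$. Theorem 1 extends it to every $n$, relative to the limit for that $n$, and changes only the matrix given to the algorithm. This change is needed. For large $d$ and $n=1.1d$, the worst-case price of calibration is $0.55$ bit, while optimally damped WaterSIC can pay $1.18$ bits. The difference diverges as $n/d\to1$.

### 3.4 Further directions

The polynomial-time code in Theorem 1 is near-optimal only at high rate. At low rate, our code uses the sample eigenvectors at the decoder, which is affordable only for layers with many rows. It would also be interesting to close the gap $(h(\nu)+\nu)/2$ in Theorem 2 with a deterministic formula that remains uniform over all spectra.

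## 4 Proofs

### 4.1 Preliminaries

We first define dithered WaterSIC with a matrix $H\succ0$. Write $tH^{-1}=V\operatorname{diag}(\Delta_j^2/12)V^T$, where $V$ is unit lower triangular with columns $v_j$. Let the dithers $\omega_j$ be independent, uniform on $[-\Delta_j/2,\Delta_j/2]$ and shared with the decoder. Start from $y=w$, and for $j=1,\dots,d$ set
$$z_j=\operatorname{round}\Big(\frac{y_j+\omega_j}{\Delta_j}\Big),\qquad q_j=\Delta_jz_j-\omega_j,\qquad\eta_j=q_j-y_j,\qquad y\leftarrow y+\eta_jv_j.$$
The decoder uses the steps $\Delta_j$ but does not need $V$. We charge this code the sum over $j$ of the entropies of $z_j$ given $\omega_j$ and $H$. This is the cost of entropy coding each column separately, and it is at least the mutual information.

**Lemma 5.** *If $H$ is a function of the calibration data, this code satisfies*
$$0\le J_t-\Big(g_0+\frac12+\frac1{2d}\log\det\frac\Sigma t+\mathbb E\mathcal K(H)\Big)\le\frac t{2d}\mathbb E\operatorname{Tr}H^{-1}.$$

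*Proof.* Condition on $H$. By Proposition 9, the $\eta_j$ are uniform and independent of each other and of $w$. Thus $q=w+V\eta$ has error covariance $C=tH^{-1}$, and $D/(2t)=\mathbb E\operatorname{Tr}(\Sigma H^{-1})/(2d)$.

By the same proposition, the entropy of $z_j$ given $\omega_j$ is the differential entropy of $q_j$ minus $\log\Delta_j$. That differential entropy lies between $\frac12\log(2\pi e)$ and $\frac12\log(2\pi e(1+C_{jj}))$. Sum over $j$, using $\log(1+C_{jj})\le C_{jj}$ and $\sum_j\log\Delta_j=\frac d2\log12-\frac12\log\det(H/t)$. ∎

### 4.2 Proof of Theorem 1

**Lower bound.** Consider any randomized map $w\mapsto q$, with $C=\mathbb E(q-w)(q-w)^T$. For every $A\succeq0$,
$$I(w;q)+\frac{\operatorname{Tr}(AC)}{2t}\ge\operatorname{Tr}f(A/t).\tag{1}$$
Indeed, in the eigenbasis of $A$ we have $I(w;q)\ge\sum_jI(w_j;q_j)\ge\sum_j\frac12\log_+(1/C_{jj})$. Moreover, $f(u)=\inf_{c>0}\frac12(\log_+(1/c)+uc)$.

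Let $r(S)$ and $C(S)$ be the information and the error matrix of a Hessian-based code. Draw $X$ from $\mu$ and, independently, $U$ from the Haar measure. Then
$$d\,\mathbb E_UJ_t(\mu_U)=\mathbb E\Big[r(USU^T)+\frac1{2t}\operatorname{Tr}\big(U\Sigma U^TC(USU^T)\big)\Big].$$
Given $S$, let $O$ be Haar distributed on the group of orthogonal matrices that commute with $S$. Replacing $U$ by $UO$ changes neither the conditional law of $U$ nor the matrix $USU^T$. Also,
$$\mathbb E_O[O\Sigma O^T]=\sum_js_j\hat u_j\hat u_j^T=:\Sigma^\circ.$$
We may therefore replace $\Sigma$ by $\Sigma^\circ$ in the average cost. Then (1), with $A=U\Sigma^\circ U^T$, gives $\mathbb E_UJ_t(\mu_U)\ge L_n(t)$.

Under Assumption 2, the law of $X$ given $S$ does not depend on the covariance. For a general code, let $r(S)$ and $C(S)$ be the conditional means of its information and error matrix. They satisfy (1) by linearity, and the same argument applies.

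**Upper bound at all rates.** Given $X$, the ratio $\xi_j=\hat s_j/s_j$ is a convex combination of the variables $\xi_v$ of Proposition 8, as $v$ runs over an orthonormal basis of the range of $\hat P_j$. By Jensen's inequality,
$$\mathbb E[\log\xi_j\mid X]\le0,\qquad\mathbb E[1/\xi_j\mid X]\le1+2\varepsilon_m.\tag{2}$$

Code the coordinates $\hat u_j^Tw$ through independent Gaussian test channels with error variances $\min(1,t/\hat s_j)$. Put $F_u(a)=\frac12(\log a+u/a)$, which decreases for $a\le u$ and increases for $a\ge u$. Then $f(u)=F_u(1\vee u)$, and with $u_j=s_j/t$ the cost of the code is $d^{-1}\sum_j\mathbb EF_{u_j}(1\vee\xi_ju_j)$. We claim that
$$F_u(1\vee\xi u)-F_u(1\vee u)\le F_u(\xi u)-F_u(u)=\tfrac12(\log\xi+1/\xi-1).$$
If $u\ge1$, this holds because $1\vee\xi u$ lies between $\xi u$ and $u$. If $u<1$ and $\xi u\le1$, the left side is zero. If $u<1<\xi u$, it follows from $F_u(1)\ge F_u(u)$. Taking expectations and using (2) proves the second item.

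**Upper bound for WaterSIC.** We have $\operatorname{Tr}(\Sigma\hat H^{-1})=\sum_j1/\xi_j$, so (2) gives
$$\mathbb E\mathcal K(\hat H)\le\rho_n+\varepsilon_m,\qquad\mathbb E\operatorname{Tr}\hat H^{-1}\le(1+2\varepsilon_m)\,d/\lambda_d.\tag{3}$$
The third item follows from Lemma 5 and the inequality $\frac12(1+\log u)\le f(u)$. ∎

### 4.3 Bounds on the variances in the span of the data

**Lemma 6.** *Let Assumption 2 hold, let $x\sim N(0,\Sigma)$ be independent of $X$, and let $1\le k\le\min(n,d)$. Then $\sum_{j\le k}(\hat u_j^Tx)^2/l_j$ is stochastically dominated by the ratio $\chi^2_k/\chi^2_{n+1-k}$ of two independent chi-squared variables. This has the following consequences.*

1. *If $r\le\min(d,n-2)$, then $\sum_{j\le r}\delta_j\,\mathbb E[s_j/l_j]\le r$.*
2. *If $2\le n<d$, then*
$$-d\,h(\nu)-2\log n-2\le\sum_{j\le n}\mathbb E\log s_j-\log e_n\le n+3\log n+8.$$

**Stochastic domination.** Append $x^T$ to $X$ as a last row, and let $K'$ be the Gram matrix of the $n+1$ rows. Use the basis of $\mathbb R^{n+1}$ formed by the eigenvectors of $XX^T$, padded with a zero, and the last coordinate vector $z$. For $j\le k$, row $j$ of $K'$ then has two nonzero entries: $l_j$ on the diagonal and $c_j=\sqrt{l_j}\,\hat u_j^Tx$ in the last column. Almost surely, $c_j\ne0$.

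Let $y_1,\dots,y_{n+1}$ be orthonormal eigenvectors of $K'$, with eigenvalues $l_1'\ge\dots\ge l_{n+1}'\ge0$ and with ties resolved uniformly at random. Row $j$ of the eigenvalue equation reads
$$(l_j-l_i')\,y_i(j)=-c_j\,y_i(n+1).$$
Let $Q$ project onto the span of $y_{k+1},\dots,y_{n+1}$, and put
$$B=\|Qz\|^2=\sum_{i>k}y_i(n+1)^2.$$
Note that $B$ is also the last coordinate of $Qz$.

For $j\le k<i$, Cauchy interlacing gives $0\le l_i'\le l_j$. If $l_i'=l_j$, then $y_i(n+1)=0$, and $y_i$ does not contribute to $Qz$. Omitting such indices,
$$|(Qz)(j)|=|c_j|\sum_{i>k}\frac{y_i(n+1)^2}{l_j-l_i'}\ge\frac{|c_j|}{l_j}B.$$
Keeping only the coordinates $1,\dots,k$ and $n+1$ in $\|Qz\|^2$, we get $B\ge B^2(1+\sum_{j\le k}c_j^2/l_j^2)$. That is,
$$\sum_{j\le k}\frac{(\hat u_j^Tx)^2}{l_j}\le\frac{1-B}B.$$
The rows are i.i.d. centered Gaussian vectors, so the law of $K'$ in the original basis is invariant under orthogonal conjugation. The range of $Q$ is therefore a uniformly distributed subspace of dimension $n+1-k$, and $(1-B)/B$ has the stated law.

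**Proof of the first item.** For $k\le r$, taking expectations gives
$$\sum_{j\le k}\mathbb E[s_j/l_j]\le\frac k{n-k-1}=\sum_{j\le k}\frac1{\delta_j},$$
because $1/\delta_j=\frac j{n-j-1}-\frac{j-1}{n-j}$. The $\delta_j$ are positive and decreasing for $j\le n-2$. Multiply the $k$-th inequality by $\delta_k-\delta_{k+1}$ for $k<r$ and by $\delta_r$ for $k=r$, then add.

**Upper bound in the second item.** The first item and $\log u\le u-1$ give
$$\sum_{j\le n-2}\mathbb E\log\frac{s_j}{l_j}\le-\sum_{j\le n-2}\log\delta_j=\log\frac{(n-1)^{n-2}}{(n-1)!\,(n-2)!}\le n-\log(n-1)!.$$
Given $X$, the variable $(\hat u_j^Tx)^2$ is distributed as $s_j\chi_1^2$. For $j\in\{n-1,n\}$, domination with $k=j$ therefore gives
$$\mathbb E\log(s_j/l_j)\le\psi_j-\psi_{n+1-j}-\psi_1\le\log n+4.$$
Finally, $\sum_{j\le n}\mathbb E\log l_j=\mathbb E\log\det XX^T\le\log(n!\,e_n)$ by Proposition 10. Adding these bounds proves the claim.

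**Lower bound in the second item.** Let $\hat U=(\hat u_1,\dots,\hat u_n)$. By Hadamard's inequality,
$$\prod_{j\le n}s_j\ge\det(\hat U^T\Sigma\hat U)=\frac{\det(X\Sigma X^T)}{\det(XX^T)}.$$
Apply Proposition 10 to the numerator with $\Sigma^2$, and to the denominator with $\Sigma$. By Cauchy–Schwarz, the $n$-th elementary symmetric polynomial of the $\lambda_j^2$ is at least $e_n^2/\binom dn$. We conclude with $\log\binom dn\le d\,h(\nu)$. ∎

### 4.4 Bounds on the variance in the null space

Extend the sample to an infinite i.i.d. sequence. For $0\le i<d$, let $\Pi_i$ project onto the orthogonal complement of $x_1,\dots,x_i$. Put $T_i=\operatorname{Tr}(\Pi_i\Sigma)$ and $a_i=\mathbb E\log T_i$. The sequence $a_i$ is nonincreasing, and $s_j=T_n/(d-n)$ for $j>n$.

**Lemma 7.** *Under Assumption 2, for $1\le m<n<d$,*
$$a_n\le\log n+\frac1m\log\frac{e_n}{e_{n-m}}+\frac{2\log n+4}m.$$
*If also $n+m<d$, then*
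$$a_n\ge\log n+\frac1m\log\frac{e_{n+m}}{e_n}-\frac{2\log n+4}m.$$

**Adding one sample.** Let $K_i$ be the Gram matrix of $x_1,\dots,x_i$. Given these vectors, $y=\Pi_ix_{i+1}$ is Gaussian with covariance $A=\Pi_i\Sigma\Pi_i$, and
$$\det K_{i+1}=\|y\|^2\det K_i,\qquad T_{i+1}=T_i-\frac{y^TAy}{\|y\|^2}.$$
Let $b_i=\mathbb E\log\|y\|^2$. Conditionally, $Y=\|y\|^2/T_i$ is a convex combination of $\chi_1^2$ variables. By concavity of the logarithm,
$$a_i-2\le b_i\le a_i.\tag{4}$$

We also need a lower bound with no additive constant. Write $y=A^{1/2}g$ with $g$ standard Gaussian, and let $i+1<d$. Gaussian integration by parts, applied to the vector field $Ag\log Y$, gives
$$\mathbb E[(Y-1)\log Y]=2\,\mathbb E\frac{y^TAy}{T_i\|y\|^2}=2\,\mathbb E\Big[1-\frac{T_{i+1}}{T_i}\Big]\le2(a_i-a_{i+1}).$$
Since $\mathbb EY=1$, we have $\mathbb E[Y\log Y]\ge0$. The left side is thus at least $-\mathbb E\log Y=a_i-b_i$, and so
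$$b_i\ge a_{i+1}+(a_{i+1}-a_i).\tag{5}$$

**Telescoping.** Let $p=n-m$. By (4), $b_p\ge a_{p+1}-2$. By (5) and monotonicity, $\sum_{i=p+1}^{n-1}b_i\ge(m-1)a_n+a_n-a_{p+1}$. Adding these,
$$ma_n-2\le\sum_{i=p}^{n-1}b_i=\mathbb E\log\det K_n-\mathbb E\log\det K_{n-m}.$$
In the other direction, (4) and monotonicity give
$$ma_n\ge\sum_{i=n}^{n+m-1}b_i=\mathbb E\log\det K_{n+m}-\mathbb E\log\det K_n.$$
Both claims now follow from Proposition 10, since $n!/(n-m)!\le n^m\le(n+m)!/n!$ and $n+m<2n$. ∎

### 4.5 Summary of the proofs of Theorems 2 and 3

**Proof of Theorem 2.** We have $(d-n)\log\frac n{d-n}=d(\log\nu+h(\nu))$. Hence
$$2d\rho_n=\sum_{j\le n}\mathbb E\log s_j+(d-n)(a_n-\log n)+d\log\nu+d\,h(\nu)-\log\det\Sigma.\tag{6}$$

For $\kappa>0$, let $p_r=e_r\kappa^{d-r}/\det(\Sigma+\kappa I)$. This is the probability of $r$ successes in independent trials with success probabilities $\lambda_j/(\lambda_j+\kappa)$. When $\kappa=\kappa_r$, the mean number of successes is $r$, and Proposition 11 gives $p_r\ge1/(4r)$.

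Put $N=(d-n)/m$. With $\kappa=\kappa_{n-m}$,
$$\begin{aligned}\log e_n+N\log\frac{e_n}{e_{n-m}}&=\log\det(\Sigma+\kappa I)+(N+1)\log p_n-N\log p_{n-m}\\&\le\log\det(\Sigma+\kappa I)+\frac dm\log(4n).\end{aligned}$$
Insert the upper bounds of Lemmas 6 and 7 into (6). As $d/m\ge1$, we obtain
$$2d\rho_n\le2d\,\Phi(\kappa_{n-m})+d\,h(\nu)+n+\frac dm(6\log n+14).$$

If $n+m\ge d$, the lower bound holds because $\Phi(0)<0\le\rho_n$. Otherwise $N>1$, and with $\kappa=\kappa_{n+m}$,
$$\begin{aligned}\log e_n+N\log\frac{e_{n+m}}{e_n}&=\log\det(\Sigma+\kappa I)-(N-1)\log p_n+N\log p_{n+m}\\&\ge\log\det(\Sigma+\kappa I)-\frac dm\log(8n).\end{aligned}$$
Insert the lower bounds of Lemmas 6 and 7 into (6). The terms $d\,h(\nu)$ cancel, leaving $2d\rho_n\ge2d\,\Phi(\kappa_{n+m})-\frac dm(5\log n+9)$. ∎

**Proof of Theorem 3, first two items.** Lemma 6 with $r=d$ gives $\mathbb E\operatorname{Tr}(\Sigma(H^*)^{-1})\le d$. Bartlett's decomposition gives $\mathbb E\log\det(S\Sigma^{-1})=\sum_j\psi_{n-j+1}$. Together they show that $\mathbb E\mathcal K(H^*)\le M_{n,d}$, and minimaxity follows from Proposition 12. The bound $\rho_n\le\mathbb E\mathcal K(H^*)$ follows by summing
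$$\log s_j\le\log(l_j/\delta_j)+\delta_js_j/l_j-1.$$
For the second item, apply Proposition 12 to $\hat H$, which uses $n+m$ samples, and combine it with (3).

**Proof of Theorem 3, damping.** Take $\Sigma=I_{d-1}\oplus\epsilon$ and $X=Z\Sigma^{1/2}$, with $Z$ standard Gaussian. The leading $(d-1)\times(d-1)$ block $W$ of $S$ does not depend on $\epsilon$. Let $\varphi(u)=\log u+1/u-1$, which is nonnegative, increases on $[1,\infty)$, and diverges at $0$ and at $\infty$.

Passing to a marginal does not increase the KL divergence. For $H=aS+bI$, this gives
$$2d\,\mathcal K(H)\ge\max\{\operatorname{Tr}\varphi(aW+bI),\ \varphi(H_{dd}/\epsilon)\}.$$
Fix $Z$ and let $\epsilon\to0$. If $b>\sqrt\epsilon$, the second term is at least $\varphi(\epsilon^{-1/2})$, which diverges. If $b\le\sqrt\epsilon$, the first term stays bounded only for $a$ in a compact subset of $(0,\infty)$. By continuity,
$$\liminf_{\epsilon\to0}\inf_{a,b}2d\,\mathcal K(H)\ge\inf_{a>0}\operatorname{Tr}\varphi(aW)=\log\det W+(d-1)\log\frac{\operatorname{Tr}W^{-1}}{d-1}.$$
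The last term is at least $\sum_j\log(W^{-1})_{jj}$, and each $1/(W^{-1})_{jj}$ is $\chi^2_{n-d+2}$. Also, $\mathbb E\log\det W=\sum_{j<d}\psi_{n-j+1}$. Fatou's lemma proves the third item.

**Proof of Theorem 3, limits.** Since $\psi_r=\log r+O(1/r)$, the $j$-th summand of $M_{n,d}$ is $\log\frac n{n-j}+O(\frac1{n-j})$. Thus
$$M_{n,d}\to\frac12\int_0^1\log\frac\nu{\nu-x}\,dx.$$
The same holds for $M_{n+m,d}$ with $m=\lceil\sqrt d\rceil$, so this is the limit of $\sup_\Sigma\rho_n$. Likewise, the bound for damping tends to $\frac12\int_0^1\log\frac{\nu-x}{\nu-1}\,dx$ if $\nu>1$, and to $\infty$ if $\nu=1$. Evaluating the integrals completes the proof. ∎

## A Auxiliary results

### A.1 On held-out variances and dithering

**Proposition 8.** *For $v\ne0$, let $\xi_v=\sum_{i\le m}(v^Tx_i')^2/(m\,v^T\Sigma v)$, and put $\varepsilon_m=\frac12(\sup_v\mathbb E[1/\xi_v]-1)$. Let $m\ge5$. Under Assumption 1, $\varepsilon_m\le C_\beta/m$. Under Assumption 2, $\varepsilon_m=1/(m-2)$.*

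*Proof.* In the Gaussian case, $m\xi_v$ is $\chi^2_m$. In general, $\xi=\xi_v$ has mean $1$ and variance at most $\beta/m$. Therefore
$$\mathbb E[1/\xi]-1=\mathbb E\frac{(1-\xi)^2}\xi\le\frac{2\beta}m+\big(\mathbb E[\xi^{-2}]\;\mathbb P(\xi<\tfrac12)\big)^{1/2}.$$
Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives $\mathbb P(\xi<\frac12)\le e^{-m/(8\beta)}$. Next, $\xi$ is the average of the corresponding means over all subsets of five samples. By convexity, it is enough to bound $\mathbb E[\xi^{-2}]$ for $m=5$. In that case $\mathbb P(\xi\le u)\le(\beta\sqrt{5u})^5$, so $\mathbb E[\xi^{-2}]$ is bounded in terms of $\beta$. ∎

**Proposition 9** (Zamir and Feder, 1992). *Let $y$ have finite variance, and let $\omega$ be uniform on $[-\Delta/2,\Delta/2]$ and independent of $y$. Put $z=\operatorname{round}((y+\omega)/\Delta)$ and $q=\Delta z-\omega$. Conditionally on $y$, the error $q-y$ is uniform on $[-\Delta/2,\Delta/2]$. The entropy of $z$ given $\omega$ equals the differential entropy of $q$ minus $\log\Delta$.*

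### A.2 Random matrix and probability facts

**Proposition 10.** *If $Z$ is an $r\times d$ standard Gaussian matrix with $1\le r\le d$, then*
$$\log(r!\,e_r)-2\log r-2\le\mathbb E\log\det(Z\Sigma Z^T)\le\log(r!\,e_r).$$

*Proof.* We may take $\Sigma$ diagonal. By Cauchy–Binet, $\det(Z\Sigma Z^T)/e_r$ is a convex combination of the squared $r\times r$ minors of $Z$. Each of these is distributed as a product of independent variables $\chi_1^2\cdots\chi_r^2$. Its mean is $r!$, and its expected logarithm is $\sum_{i\le r}\psi_i\ge\log r!-2(1+\log r)$. Both bounds follow from concavity of the logarithm. ∎

**Proposition 11.** *If a sum of independent Bernoulli variables has integer mean $r\ge1$, then it equals $r$ with probability at least $1/(4r)$.*

*Proof.* An integer mean is also the mode (Darroch, 1964). By Markov's inequality, the $2r$ values $0,\dots,2r-1$ together have probability at least $\frac12$. ∎

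The last fact is the minimax theorem for the triangular group (James and Stein, 1961), in the form given for this loss by Krishnamoorthy and Gupta (1989).

**Proposition 12.** *For $n\ge d+2$ samples from $N(0,\Sigma)$, we have $\inf_H\sup_{\Sigma\succ0}\mathbb E\mathcal K(H)=M_{n,d}$, where the infimum is over all positive definite estimators.*
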